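# Identifying Generic Continuous-Time Recurrent Neural Networks from a Single Bifurcation Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Bifurcation analysis leads from a neural circuit to its parameter chart. We ask whether a fragment of the chart leads back to the circuit. Consider a continuous-time recurrent neural network of $n\ge3$ logistic neurons with unit time constants, in which only two neurons receive external input. For almost all weights and biases, we prove that the circuit is the unique smallest realization of any arc of its saddle-node or Hopf curves in the input plane. That is, among circuits whose bifurcation set is at most one-dimensional, none with fewer than $n$ neurons reproduces the arc, and any with $n$ neurons that does so is the original circuit up to permuting and reflecting unstimulated neurons. With three stimulated neurons and $n\ge4$ ($n\ge5$ for Hopf-Hopf), the same holds for each of the five generic local codimension-2 bifurcations. For saddle-node curves, we give an explicit sufficient condition on the weights that allows sparse connectivity.

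## 1 Introduction

We study continuous-time recurrent neural networks (CTRNNs)

$$\dot y=-y+W\sigma(y+\theta)+I,\qquad \sigma(x)=\frac1{1+e^{-x}},\tag{1}$$

with real $n\times n$ weight matrix $W$, biases $\theta$ and constant external input $I$. Only the first $k$ neurons are stimulated, so $I_j=0$ for $j>k$. We call the other neurons *hidden*.

The inputs at which (1) bifurcates form its parameter chart. Borisyuk and Kirillov [5] computed bifurcation diagrams for a closely related two-population model. Haschke and Steil [9] showed how to obtain bifurcation manifolds by working with activation function derivatives, and Beer derived the CTRNN manifolds for all generic local bifurcations of codimension one [3] and two [4]. His calculation has two stages. An algebraic condition, independent of the biases, is solved first. A transcendental map then carries the solution into input space.

How much of the circuit survives this calculation? Suppose that an experimenter stimulates two neurons and notes only the inputs at which a steady state disappears or begins to oscillate. The data are a piece of a plane curve, with no activity levels or time courses. Can that piece reveal the number of neurons and the weights between neurons that were never stimulated?

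The identifiability theorems known to us use measured outputs. For feedforward sigmoidal networks, the input-output map determines the network under suitable nondegeneracy conditions [15, 7, 17], as do finitely many generic samples [8]. The closest result for recurrent networks is that of Albertini and Sontag [1], which uses the response to time-varying signals and assumes that every neuron receives input. Models have also been fitted numerically to bifurcation data [12, 16], although uniqueness can fail: the examples in [16] have continua of fitting models. We know of no earlier uniqueness theorem for neural circuits based on bifurcation locations alone.

We show that a generic circuit with at least one hidden neuron is, up to the obvious symmetries, the unique smallest circuit having a given arc as part of a bifurcation curve. This covers all seven bifurcations in [4], with two hidden neurons required for Hopf-Hopf. No genericity is asked of a competing circuit, beyond its bifurcation set being at most one-dimensional. The proof plays the two stages of Beer's calculation against each other using Ax's theorem [2], with transcendence degrees counted as in the model theory of exponentiation [10]. Individual neurons are then recognized by their complex poles, an idea that Fefferman [7] used for feedforward networks.

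Section 2 fixes notation and states the results. Section 3 derives general conditions for identifiability, which Sections 4 and 5 verify for each bifurcation in turn. Section 6 gives examples, and Section 7 discusses what remains open.

## 2 Preliminaries

Put $x=y+\theta$ and $\Theta(x)=x-W\sigma(x)$. The states that are equilibria for some input form the set

$$\mathcal E=\{x\in\mathbb R^n:\Theta_j(x)=\theta_j\text{ for }j>k\},$$

and the corresponding input is $I(x)=(\Theta_j(x)-\theta_j)_{j\le k}$.

In the coordinates $z_j=e^{x_j}$, the following quantities are rational:

$$s_j=\sigma(x_j)=\frac{z_j}{1+z_j},\qquad \kappa_j=\frac1{\sigma'(x_j)}=z_j+2+\frac1{z_j},$$

$$u_j=\frac{\sigma''(x_j)}{\sigma'(x_j)}=\frac{1-z_j}{1+z_j},\qquad v_j=\frac{\sigma'''(x_j)}{\sigma'(x_j)}=\frac{3u_j^2-1}2.$$

We allow $z$ to range over $\mathbb T^n=(\mathbb C\setminus\{0\})^n$, and write $z^m=\prod z_j^{m_j}$ and $dx_j=dz_j/z_j$. The vectors $m$ are rows, $e_j$ is a standard basis vector, adjacent vectors are multiplied componentwise, and dot products are bilinear.

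We call $W$ *strongly connected* if the directed graph of its nonzero entries is strongly connected. If $w_{ii}\ne0$, the Schur complement $W/i$ has entries $w_{ab}-w_{ai}w_{ib}/w_{ii}$ for $a,b\ne i$.

### 2.1 Bifurcation Conditions

The Jacobian of (1) is $A=J-\mathbf 1$, where $J=W\operatorname{diag}(\kappa)^{-1}$. Its eigenvalues are the roots of

$$\chi(\lambda)=\det L(\lambda),\qquad L(\lambda)=(1+\lambda)\operatorname{diag}(\kappa)-W.$$

For a simple eigenvalue $\lambda$, choose $Aq=\lambda q$ and $A^Tp=\lambda p$ with $p\cdot q=1$. A tilde denotes the corresponding object with $\lambda$ and $-\lambda$ interchanged. The standard normal form formulas [11, 4] give

$$b=p\cdot(uq^2),$$

$$G=(1+\lambda)\,p\cdot\Big[vq^2\tilde q-2uq\,A^{-1}J(uq\tilde q)+u\tilde q\,(2\lambda-A)^{-1}J(uq^2)\Big].\tag{2}$$

Up to nonzero factors, $b$ is the quadratic saddle-node coefficient and $G+\tilde G$ is the first Lyapunov coefficient. We use the following conditions.

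| Bifurcation | Codimension $c$ | Condition |
|---|---|---|
| Saddle-node $\mathcal S$ | 1 | $\chi(0)=0$ |
| Hopf $\mathcal H$ | 1 | distinct simple roots $\pm\lambda$ |
| Cusp $\mathcal{CP}$ | 2 | simple root $0$, and $b=0$ |
| Bogdanov-Takens $\mathcal{BT}$ | 2 | double root $0$ |
| Generalized-Hopf $\mathcal{GH}$ | 2 | simple roots $\pm\lambda$, no roots at $0,\pm2\lambda$, and $G+\tilde G=0$ |
| Zero-Hopf $\mathcal{ZH}$ | 2 | distinct simple roots $0,\pm\lambda$ |
| Hopf-Hopf $\mathcal{HH}$ | 2 | distinct simple roots $\pm\lambda,\pm\lambda'$ |

The real bifurcation sets consist of the real states satisfying these conditions with $\lambda,\lambda'$ purely imaginary. Over $\mathbb C$, we drop that restriction.

### 2.2 Identifiability

A *local condition* is a set $\mathcal B\subset\mathbb R^n$ that is semialgebraic in $z$. All seven real bifurcation sets are local conditions. The *chart* of $\mathcal B$ is

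$$\Gamma=I(\mathcal E\cap\mathcal B)\subset\mathbb R^k.$$

These sets are definable in the real exponential field. Definable sets are finite unions of analytic cells, and their dimensions obey the usual fiber-dimension formula [18, 6]. A chart is *thin* if its dimension is at most one.

Relabeling hidden neurons or reversing the signs of their states preserves all seven charts. Accordingly, with $\bar\theta=\theta+W\sigma(0)$, we call two circuits *equivalent* if

$$W'=PWP^{-1},\qquad \bar\theta'=P\bar\theta$$

for a signed permutation matrix $P$ fixing $e_1,\dots,e_k$.

**Definition.** A local condition *identifies* an $n$-neuron circuit if its chart $\Gamma$ is thin and has the following property. Let $\Gamma'\subset\mathbb R^k$ be a thin chart of any $n'$-neuron circuit, for any local condition. If $\Gamma\cap\Gamma'$ is infinite, then $n'\ge n$, and if also $n'=n$, the circuits are equivalent.

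The property has content only when $\Gamma$ contains an arc. Larger competitors can never be excluded, since unconnected neurons can always be added.

**Theorem 1.** *Let $k=2$ and $n\ge3$. Suppose that $W$ is invertible, every $w_{ii}$ is nonzero, and every $W/i$ is strongly connected. Then $\mathcal S$ identifies $(W,\theta)$ for almost every $\theta$.*

The hypothesis holds for almost all weights on any strongly connected wiring diagram in which every neuron has a self-connection.

**Theorem 2.** *Let $\mathcal B$ be any of the seven bifurcations, let $k=c+1$, and let $n>k$, with $n\ge5$ for $\mathcal{HH}$. If the entries of $W$ are algebraically independent over $\mathbb Q$, as they are for almost every $W$, then $\mathcal B$ identifies $(W,\theta)$ for almost every $\theta$.*

**Corollary.** *Fix a circuit identified by one of the seven bifurcations, and an analytic arc in its chart. For almost every choice of $n^2+n+1$ points on the arc, any circuit with at most $n$ neurons whose chart of the same type is thin and contains those points is equivalent to the given circuit.*

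Thus one more data point than there are unknown parameters suffices. The corollary follows from a dimension count of the kind used by Sontag [14]. For each $n'\le n$, the inequivalent circuits with thin charts form a definable family of dimension at most $n^2+n$. Each of their charts meets $\Gamma$ in a finite set. The tuples of points of $\Gamma$ lying on one such chart therefore form a set of dimension at most $n^2+n$.

## 3 General Identifiability Conditions

### 3.1 Arcs of Equilibria

We call analytic functions of a parameter $t$ *independent* if no nontrivial rational linear combination of them is constant. We write $\operatorname{td}$ for transcendence degree, over $\mathbb C$ unless otherwise indicated.

**Lemma 1 (Ax [2]).** *Let $F\ne\mathbb C$ be a field of meromorphic germs in $t$, finitely generated over $\mathbb C$. Suppose that $g_1,\dots,g_r$ are independent and $g_a,e^{g_a}\in F$. Then the Kähler differentials*

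$$\omega_a=\frac{d(e^{g_a})}{e^{g_a}}-dg_a\in\Omega_{F/\mathbb C}$$

*are linearly independent over $F$, and $\operatorname{td}F\ge r+1$.*

*Proof.* We recall the standard argument because both conclusions are needed. Work in the field of all meromorphic germs. The derivation $D=d/dt$ acts on differentials by $D(f\,dg)=Df\,dg+f\,d(Dg)$, and it kills every $\omega_a$. A shortest relation among the $\omega_a$, normalized to have one coefficient equal to 1, therefore has constant coefficients.

Expanding these coefficients in a basis over $\mathbb Q$ gives $\sum c_l\,df_l/f_l=dg$. Here the $c_l$ are $\mathbb Q$-linearly independent, and each $f_l$ is the exponential of a nonzero integer combination of the $g_a$. Such an identity forces every $f_l$ to be constant [13, Proposition 4], a contradiction.

Finally, the nonzero $F$-linear map $dg\mapsto Dg$ annihilates every $\omega_a$. Hence $r<\dim\Omega_{F/\mathbb C}=\operatorname{td}F$. ∎

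**Lemma 2.** *In any circuit, the input is nonconstant along every nonconstant analytic arc in $\mathcal E$.*

*Proof.* Otherwise every $x_j=(Ws)_j+\text{const}$ belongs to $K=\mathbb C(z(t))$. If a maximal independent subset of the $x_j$ has size $r$, then $\operatorname{td}K\le r$. This contradicts Lemma 1. ∎

The next lemma is the only place where thinness of a competitor's chart enters.

**Lemma 3.** *Let $x(t)$ be a nonconstant analytic arc in $\mathcal E\cap\mathcal B$, where $\mathcal B$ has a thin chart. If a maximal independent subset of the hidden states has size $h$, then $\operatorname{td}\mathbb C(z(t))\le h+1$.*

*Proof.* The Zariski closure $Y$ of $z(t)$ is irreducible and defined over $\mathbb R$, and its dimension is the transcendence degree in question. For the $h$ chosen states, the forms

$$d\Theta_j=dz_j/z_j-d(Ws)_j$$

are linearly independent on $Y$ by Lemma 1.

Choose a point of the arc at which $Y$ is smooth and these forms are linearly independent. We can also require each polynomial in a description of $\mathcal B$ to be either nonzero there or identically zero on $Y$. A small connected real neighborhood $U$ of this point in $Y$ then lies in $\mathcal B$.

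If an integer combination $m\cdot x$ of hidden states is constant on the arc, so is $mWs$. Both $z^m$ and $mWs$ are then constant on $Y$, so $m\cdot\Theta$ is constant on $U$. Thus the $h$ chosen equilibrium equations imply the other hidden equations on $U$, and $\mathcal E\cap U$ is a manifold of dimension $\dim Y-h$.

By Lemma 2 and the constant rank theorem, $I$ is an immersion somewhere on this manifold. Thinness gives $\dim Y-h\le1$. ∎

### 3.2 Fixed Weights

**Proposition 1.** *Let $n>k\ge2$, and let $W$ be invertible and strongly connected. Suppose that a local condition $\mathcal B$ lies in an algebraic set $V\subset\mathbb T^n$. Assume that each irreducible component $X$ of $V$ has dimension $n-k+1$, lies in no hyperplane $z_i=-1$, and satisfies:*

**(A)** *For every $i$, there is an irreducible subvariety $S_i\subset X\cap\{z_i=-1\}$ on which $z^m$ is nonconstant for all $m\in\mathbb Z^n\setminus\mathbb Ze_i$.*

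**(B)** *For every nonzero integer vector $m$ supported on the hidden neurons, the form*

$$(m\cdot dx)\wedge d\Theta_{k+1}\wedge\dots\wedge d\Theta_n\tag{3}$$

*is not identically zero on $X$.*

*Then $\mathcal B$ identifies $(W,\theta)$ for almost every $\theta$.*

*Proof.* **Step 1: every arc is Zariski dense in a component.** For each $m$ in (B), let $N_m$ consist of the singular points of $V$ and the zeros of (3). Its dimension is at most $n-k$. Hence $(\Theta_{k+1},\dots,\Theta_n)$, restricted to the positive real points of $N_m$, has finite fibers outside a null set. Fix hidden biases outside the union of these countably many null sets.

Away from $N_m$, the hidden equilibrium equations have independent differentials on $V$, so the chart is thin. Any nonconstant analytic arc in $\mathcal E\cap\mathcal B$ lies in some component $X$ and has a point outside $N_m$ with nonzero velocity. The forms $d\Theta_j$, $j>k$, annihilate this velocity, so $m\cdot dx$ does not. The hidden states are therefore independent. By Lemma 1 the arc is Zariski dense in $X$, and

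$$K:=\mathbb C(z(t))=\mathbb C(X).$$

Condition (A) now shows that all of $x_1,\dots,x_n$ are independent.

Choose a valuation $\nu_i$ of $K$ whose ring dominates the local ring of $X$ along $S_i$. A Laurent polynomial has positive value exactly when it vanishes on $S_i$. We say that a function has a *pole* at $\nu_i$ if its value is negative. By (A), $s_j$ and $1/\kappa_j$ have poles at $\nu_i$ exactly when $j=i$. Consequently each of the families

$$\{1,s_1,\dots,s_n\},\qquad\{1/\kappa_1,\dots,1/\kappa_n\}\tag{4}$$

is linearly independent over $\mathbb C$.

**Step 2: the states are linear functions of the competitor's states.** Suppose that $\Gamma'$ is thin and $\Gamma\cap\Gamma'$ is infinite. Primes will refer to the competitor. The definable set of pairs of states in $\mathcal E\cap\mathcal B$ and $\mathcal E'\cap\mathcal B'$ with equal inputs is infinite, so it contains a nonconstant analytic arc $(x(t),x'(t))$. By Lemma 2, the common input and both states are nonconstant.

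Put $K'=\mathbb C(z'(t))$ and $F=KK'$, and define

$$g_j=x_j-x_j'\quad(j\le k),\qquad g_j=x_j\quad(j>k).$$

The common input cancels from the differences, so every $g_j$ and $e^{g_j}$ lies in $F$. So do the competitor's hidden states and their exponentials.

Let $R\subset\mathbb Q^n$ be the space of all $m$ for which $m\cdot g$ is a rational combination of the competitor's hidden states plus a constant. Let $h'$ be as in Lemma 3 for the competitor. Its $h'$ independent hidden states can be supplemented by $n-\dim R$ of the $g_j$ to form an independent family. Lemmas 1 and 3 give

$$\operatorname{td}(F/K')\ge(h'+n-\dim R+1)-(h'+1)=n-\dim R.\tag{5}$$

Since $\operatorname{td}(F/K')\le\dim X<n$, we have $R\ne0$.

For each $m\in R$ there is a rational vector $m'$, agreeing with $m$ in its first $k$ entries, such that

$$m\cdot x=m'\cdot x'+\text{const},\qquad mWs=m'W's'+\text{const}.\tag{6}$$

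The second identity follows from the first and the equilibrium equations.

A derivation $\partial$ of $F$ over $K'$ is determined by the vector $\xi=(\partial z_j/z_j)_j$. Clearing denominators and exponentiating the first identity in (6) gives $m\cdot\xi=0$. The second gives $mJ\xi=0$. The derivations form an $F$-vector space of dimension $\operatorname{td}(F/K')$, so by (5) the vectors $\xi$ fill the entire annihilator of $R$ in $F^n$.

In particular, every rational $\xi$ annihilating $R$ satisfies

$$\sum_j(mW)_j\,\xi_j/\kappa_j=0\qquad(m\in R).$$

By (4), each $(mW)_j\xi_j$ vanishes. Thus $e_j\in R$ whenever $(mW)_j\ne0$ for some $m\in R$. Since $W$ is invertible, $R$ contains some $e_j$. It then contains every $e_l$ with $w_{jl}\ne0$, and strong connectivity gives $R=\mathbb Q^n$.

There is therefore a rational $n\times n'$ matrix $M$, whose first $k$ columns are $e_1,\dots,e_k$, with

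$$x=Mx'+\text{const},\qquad s=W^{-1}MW's'+\text{const}.\tag{7}$$

Since $x_1,\dots,x_n$ are independent, $M$ has rank $n$. Hence $n'\ge n$.

**Step 3: the neurons match.** Suppose that $n'=n$. Write $x'=Px+\eta$, with $P=M^{-1}$ and $\eta$ real. Then $F$ is finite over $K$, and we extend each $\nu_i$ to $F$.

By (7), some $s'_j$ has a pole at $\nu_i$, which means that $z'_j$ has residue $-1$. A positive power of $z'_j$ is a constant multiple of $z^m$, where $m$ is a nonzero multiple of row $j$ of $P$. This monomial is constant on $S_i$, so by (A) that row is a multiple of $e_i$.

It follows that there is a permutation $\pi$ such that $x'_{\pi(i)}=a_ix_i+\eta_{\pi(i)}$, and that $s'_{\pi(i)}$ is the only $s'_j$ with a pole at $\nu_i$. Applying the valuations $\nu_l$, $l\ne i$, to the expression for $s_i$ in (7) eliminates all other $s'_j$. We obtain

$$\sigma(x_i)=C\,\sigma(a_ix_i+\eta_{\pi(i)})+C'.$$

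Since $x_i$ is nonconstant, this is an identity of meromorphic functions of one variable. The poles of $\sigma$ are the odd multiples of $\pi\sqrt{-1}$, so $a_i=\pm1$ and $\eta_{\pi(i)}=0$.

Thus $x'=Px$ for a signed permutation fixing $e_1,\dots,e_k$. The equilibrium equations give

$$(PW-W'P)(s-\sigma(0))=\bar\theta'-P\bar\theta.$$

By (4), $PW=W'P$ and $\bar\theta'=P\bar\theta$. ∎

### 3.3 Generic Weights

Fix one of the six bifurcations other than $\mathcal S$. To verify (A), we need to understand its condition at $z_i=-1$.

Put $q=\kappa r$, $\alpha=u\kappa^2$ and $\beta=(v-3u^2)\kappa^3$. Then $r$ and $p$ are right and left null vectors of $L(\lambda)$, with $p\cdot(\kappa r)=1$. The identity

$$(\zeta-A)^{-1}J=(1+\zeta)\operatorname{diag}(\kappa)L(\zeta)^{-1}-\mathbf 1$$

turns the normal form coefficients into

$$b=p\cdot(\alpha r^2),$$

$$G=(1+\lambda)\,p\cdot\Big[\beta r^2\tilde r+2\alpha r\,L(0)^{-1}(\alpha r\tilde r)+(1+2\lambda)\,\alpha\tilde r\,L(2\lambda)^{-1}(\alpha r^2)\Big].\tag{8}$$

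Each of $\kappa_j,\alpha_j,\beta_j$ is a Laurent polynomial in $z_j$ vanishing at $-1$. The conditions in the table therefore make sense on all of $\mathbb T^n$.

Near a solution, once the roots named in the table have been chosen, the condition is the vanishing of $c$ holomorphic functions of $(W,z)$. These are taken from among a simple root, a sum of two simple roots, $\chi(0)$, $\chi'(0)$, $b$ and $G+\tilde G$.

**Lemma 4.** *Suppose that $w_{ii}\ne0$ and $z_i=-1$. Then $(W,z)$ satisfies the bifurcation condition exactly when $W/i$ does at the remaining coordinates.*

*Proof.* Since $\kappa_i=0$, the $(i,i)$ entry of $L(\lambda)$ is $-w_{ii}$, and its Schur complement is the matrix $L_{W/i}(\lambda)$ of the smaller circuit. Hence $\chi=-w_{ii}\chi_{W/i}$. Null vectors restrict to null vectors, and deleting row and column $i$ from $L^{-1}$ gives $L_{W/i}^{-1}$. Because $\kappa_i=\alpha_i=\beta_i=0$, the normalization and both coefficients in (8) agree. ∎

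Let $Z_n$ be the Zariski closure of the set of complex solutions $(W,z)$ with no $z_j=-1$. It is defined over $\mathbb Q$. Put $n_0=3$ for $\mathcal{ZH}$, $n_0=4$ for $\mathcal{HH}$, and $n_0=2$ otherwise.

A *seed* is a complex solution with $n_0$ neurons and no $z_j=-1$ such that:

- for its fixed weights, the nearby solutions are exactly those with $z_1,\dots,z_c$ unchanged;
- any neuron beyond the first $c$ receives connections only from the first $c$;
- no root of $\chi$ equals $\pm1$ or $\pm\frac12$.

**Proposition 2.** *If a seed exists and $Z_n$ is irreducible for all $n\ge n_0$, then Theorem 2 holds for that bifurcation.*

*Proof.* The size assumption of Theorem 2 is $n>\max(n_0,k)$. Algebraically independent weights are invertible and strongly connected, so we apply Proposition 1 to the fiber $V_W$ of $Z_n$.

We begin with (B). Given $m$, enlarge the seed to $n$ neurons. Keep its first $c$ neurons in place, insert a new neuron $k=c+1$, and make all others hidden. The only new nonzero weights are among $w_{jk}=m_j$, $j>k$.

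The new roots of $\chi$ all equal $-1$, so they introduce no other nearby choice of the roots named in the table. For $\mathcal{CP}$ and $\mathcal{GH}$ the seed remains uncoupled, and its normal form coefficient is unchanged. Thus $Z_n$ is locally defined by $c$ equations, which for these weights fix $z_1,\dots,z_c$.

Using local logarithms, consider

$$(W,\ m\cdot x,\ \Theta_{k+1},\dots,\Theta_n):Z_n\longrightarrow\mathbb C^{n^2+n-c}.$$

On the fiber through our point, $x_j=m_js_k+\text{const}$ for $j>k$. Since $m\cdot x$ is constant, so is $(\sum m_j^2)s_k$. The point is therefore isolated in its fiber. It follows that $\dim Z_n=n^2+n-c$ and that the map is locally finite. Its differential, which is rational over $\mathbb Q$, is generically invertible. In particular, $Z_n$ dominates weight space.

Now let $W$ have algebraically independent entries. The generic fiber of $Z_n$ is irreducible over $\mathbb Q(W)$. Hence the components of $V_W$ have dimension $n-c$, are conjugate under $\operatorname{Aut}(\mathbb C/\mathbb Q(W))$, and each contains a point generic in $Z_n$ over $\mathbb Q$. No component lies in $z_i=-1$, and each satisfies (B).

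For (A), first consider size $n-1$ and a nonzero $m\in\mathbb Z^{n-1}$. After relabeling, assume $m_{n-1}\ne0$. At the seed padded with unconnected neurons, the map

$$(W,\ z_{c+1},\dots,z_{n-2},\ z^m)$$

on $Z_{n-1}$ again has an isolated point in its fiber. The same argument shows that, for algebraically independent weights of size $n-1$, every component of the fiber has dimension $n-1-c$ and has $z^m$ nonconstant.

The entries of $W/i$ are algebraically independent. Take a component $S$ of $V_{W/i}$ and a general point $\hat z\in S$. By Lemma 4, inserting $z_i=-1$ gives a solution for $W$. The local solution set of the $c$ equations has dimension at least $n-c$, while its intersection with $z_i=-1$ has dimension at most $n-c-1$. The point is therefore a limit of solutions with no coordinate equal to $-1$, and it belongs to $V_W$.

Thus $S\times\{-1\}$ provides the required $S_i$ in one component of $V_W$. Conjugation provides one in every component. ∎

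## 4 Local Codimension-1 Bifurcations

### 4.1 Saddle-Node Bifurcation

We prove Theorem 1, which includes the saddle-node case of Theorem 2. Put

$$f_W(\kappa)=\det(\operatorname{diag}\kappa-W),\qquad V=\{z\in\mathbb T^n:f_W(\kappa(z))=0\}.$$

The matrix $W$ is strongly connected. Otherwise it would be block triangular after relabeling, and so would $W/i$ for $i$ in a block of size at least two.

We use the classical fact that $f_W$ is irreducible for strongly connected $W$. To see this, note that $f_W$ has degree one in each variable, so its factors involve disjoint sets of variables. Let $H=(\operatorname{diag}\kappa-W)^{-1}$. Variables $\kappa_a,\kappa_b$ in different factors would give

$$0=\partial_a\partial_b\log f_W=-H_{ab}H_{ba}.$$

But in the expansion of either entry in powers of the $1/\kappa_j$, a shortest directed path contributes a monomial that no other walk contributes. Neither entry vanishes identically.

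*Condition (A).* On $z_i=-1$ we have $f_W=-w_{ii}f_{W/i}$. The polynomial $f_{W/i}$ is irreducible and involves all of its $n-1\ge2$ variables. Hence no $\kappa_j$, $j\ne i$, is constant on a component $S_i$ of this slice.

If a nontrivial monomial $z^m$ in the remaining variables were constant on $S_i$, then $f_{W/i}(\kappa(z))$ would have a binomial factor whose Newton polytope is a segment parallel to $m$. The Newton polytope of $f_{W/i}(\kappa(z))$ is the cube $[-1,1]^{n-1}$. A segment that is a Minkowski summand of a cube is parallel to an edge, so some $z_j$ would be constant on $S_i$. This is a contradiction.

*Irreducibility of $V$.* The reflections $z_i\mapsto1/z_i$ generate an abelian group whose quotient map is $z\mapsto\kappa$. Since $f_W$ is irreducible, this group permutes the components of $V$ transitively.

At a general point of $S_i$ we have $\partial f_W/\partial z_j\ne0$ for $j\ne i$, so only one component passes through that point. The $i$th reflection fixes the point and preserves this component. By commutativity and transitivity it preserves every component. This holds for all $i$, so $V$ is irreducible.

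*Condition (B).* Form the $(n-1)\times n$ matrix whose rows are $m$ and the hidden rows of $\mathbf 1-J$. Its maximal minors $\Delta_j$ depend only on $\kappa$. If (3) vanished on $V$, its wedge product with $df_W$ would give

$$\sum_j\pm\,(z_j-z_j^{-1})\,\frac{\partial f_W}{\partial\kappa_j}\,\Delta_j=0\quad\text{on }V.$$

The $j$th reflection changes the sign of only the $j$th term, so each term vanishes. Its first two factors are not identically zero on $V$. Hence every $\Delta_j$ vanishes on $V$.

The hidden rows of $\mathbf 1-J$ are generically independent on $V$, since the numerator of their principal minor is a nonzero polynomial not involving $\kappa_1$. Thus $m$ lies in their span and annihilates $\ker(\mathbf 1-J)$.

At a general point of $V$, the adjugate of $\operatorname{diag}\kappa-W$ has nonzero diagonal. Its null vector $r$ therefore has no zero entries, and $\kappa_j=(Wr)_j/r_j$. This formula consequently defines a dominant map from $r$-space to $\{f_W=0\}$. Since $Wr=\kappa r$ lies in $\ker(\mathbf 1-J)$, we get $mWr=0$ for generic $r$. This contradicts invertibility of $W$.

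Proposition 1 now proves Theorem 1. ∎

### 4.2 Hopf Bifurcation

Away from $z_j=-1$ we may use $(A,z)$ in place of $(W,z)$, since $W=(A+\mathbf 1)\operatorname{diag}\kappa$. The Hopf condition leaves $z$ free and says that

$$A=T(C\oplus A_2)T^{-1},\tag{9}$$

with $T$ invertible and $C=\operatorname{diag}(\lambda,-\lambda)$. The restrictions on eigenvalue coincidences are Zariski open. The parameters $(T,C,A_2)$ thus form an irreducible variety, and $Z_n$ is irreducible.

For a seed, take

$$W=\begin{pmatrix}10&-w\\ w&0\end{pmatrix},\qquad \kappa_1=5,\quad z_2=1.\tag{10}$$

The roots sum to $10/\kappa_1-2$, so the Hopf condition locally fixes $z_1$ and leaves $z_2$ free. At this point $\lambda^2=1-w^2/20$, and we may take $w=10$. Proposition 2 applies.

## 5 Local Codimension-2 Bifurcations

For each bifurcation we establish irreducibility and give a seed. We write $\mathcal P$ for the parameter variety in (9), with the block $C$ and the open restrictions appropriate to that bifurcation.

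### 5.1 Cusp Bifurcation

Take $C=(0)$, so that $q$ is the first column of $T$ and $p$ is the first row of $T^{-1}$. The equation $\sum p_jq_j^2u_j=0$ is linear in $u$. Its coefficients never all vanish, because $\sum p_jq_j=1$. It defines a vector bundle over $\mathcal P$, so $Z_n$ is irreducible.

Take $W=\left(\begin{smallmatrix}0&4\\4&0\end{smallmatrix}\right)$ at $x=0$, where the roots are $0$ and $-2$. With $q=(1,1)$ at that point,

$$\chi(0)=4(x_1^2+x_2^2)+O(|x|^4),\qquad b=-\tfrac14(x_1+x_2)+O(|x|^2).$$

Their common zero is isolated in $\mathbb C^2$, and gives a seed.

### 5.2 Bogdanov-Takens Bifurcation

Let $C$ range over the irreducible cone of nilpotent $2\times2$ matrices. Then (9) shows that $Z_n$ is irreducible. For $W=\operatorname{diag}(5,5)$, zero is a double root exactly when $\kappa_1=\kappa_2=5$. Any such point is a seed.

### 5.3 Generalized-Hopf Bifurcation

Take $C=\operatorname{diag}(\lambda,-\lambda)$, and let $q,\tilde q$ be the first two columns of $T$. Formula (2) has the form

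$$G+\tilde G=Q(u)-\tfrac12\sum_j\gamma_j,\tag{11}$$

where $Q$ is a quadratic form with coefficients regular on $\mathcal P$, and

$$\gamma_j=\phi_jq_j\tilde q_j,\qquad \phi_j=(1+\lambda)p_jq_j+(1-\lambda)\tilde p_j\tilde q_j.$$

Replacing $T$ by $\operatorname{diag}(t)T$ replaces $Q(u)$ by $Q(tu)$ and $\gamma_j$ by $t_j^2\gamma_j$.

We need one explicit evaluation. Let $A=\left(\begin{smallmatrix}0&\lambda\\\lambda&0\end{smallmatrix}\right)$, $q=(1,1)$ and $\tilde q=(1,-1)$. The matrices $-A^{-1}J$ and $(2\lambda-A)^{-1}J$ are symmetric, with diagonal entries $-1$ and $(2+\lambda)/(3\lambda)$ respectively. The mixed terms in (2) cancel, leaving

$$G=\frac{1+\lambda}2\Big[v_1-v_2+\frac{2-5\lambda}{3\lambda}(u_1^2-u_2^2)\Big].$$

Adding $\tilde G$ and rescaling by $t$, we find that every two-neuron Hopf point with $J_{11}=J_{22}=1$ satisfies

$$G+\tilde G\ \propto\ J_{12}(1-u_1^2)-J_{21}(1-u_2^2)=\frac{4(w_{12}-w_{21})}{\kappa_1\kappa_2},\tag{12}$$

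with a nonzero proportionality factor independent of $u$.

*Irreducibility.* Applying (12) to a diagonal block shows that, generically on $\mathcal P$, the form $Q$ has rank at least two and $\sum\gamma_j\ne0$. The quadric (11) is then irreducible. Thus exactly one component of its zero set dominates $\mathcal P$. Any other component would be $\Delta\times\mathbb C^n$, for an irreducible divisor $\Delta\subset\mathcal P$ on which $Q\equiv0$ and $\sum\gamma_j=0$.

Such a divisor is a component of the proper subvariety $\{Q\equiv0\}$. The connected group of rescalings preserves that subvariety and hence preserves $\Delta$. Thus $\sum t_j^2\gamma_j=0$ on $\Delta$ for all $t$, and every $\gamma_j$ vanishes there.

Since $\sum\phi_j=2$, some $q_j$ or $\tilde q_j$ vanishes identically on $\Delta$. By symmetry we may assume that $\Delta$ is the irreducible divisor $\{q_2=0\}$. But this divisor contains $T=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)\oplus\mathbf 1$, where $\gamma_1=1+\lambda\not\equiv0$. Hence no such divisor exists, and $Z_n$ is irreducible.

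*Seed.* For $W=\left(\begin{smallmatrix}6&1\\1&2\end{smallmatrix}\right)$, the equation $\operatorname{tr}A=0$ defines the two lines $3u_1^2+u_2^2=0$. They contain points with $\kappa=(6,2)$ and $\lambda^2=1/12$, at which (12) vanishes.

Both lines also pass through $u=0$, where $J=W/4$ and $\lambda^2=5/16$. For two neurons $\phi_j=J_{jj}$, and the choice $q=(J_{12},1+\lambda-J_{11})$ gives

$$\gamma_1+\gamma_2=J_{12}(J_{11}J_{12}-J_{22}J_{21})=\tfrac1{16}.$$

Thus (11) is not identically zero on either line. The points with $\kappa=(6,2)$ are isolated solutions, and so are seeds.

### 5.4 Zero-Hopf Bifurcation

Irreducibility follows from (9) with $C=\operatorname{diag}(0,\lambda,-\lambda)$. For a seed, take the direct sum of (10), with $w=10$, and one neuron with self-weight 5 at $\kappa=5$. List the two self-connected neurons first.

### 5.5 Hopf-Hopf Bifurcation

Irreducibility follows from (9) with $C=\operatorname{diag}(\lambda,-\lambda,\lambda',-\lambda')$. For a seed, take two uncoupled copies of (10), with $w=10$ and $w=20$. Again list the self-connected neurons first.

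Proposition 2 applies in all five cases, completing the proof of Theorem 2. ∎

## 6 Examples

Both examples concern saddle-node charts with $k=2$.

### 6.1 3-Neuron CTRNNs

The three-neuron example in [4] has weights

$$W_3=\begin{pmatrix}6&-1&1\\1&6&-1\\-1&1&6\end{pmatrix}.$$

Its determinant is 234. Up to relabeling, each Schur complement is $\frac16\left(\begin{smallmatrix}37&-7\\5&37\end{smallmatrix}\right)$. Theorem 1 therefore applies. For almost every $\theta$, thirteen generic points on a saddle-node arc determine all twelve parameters among circuits of at most three neurons with thin saddle-node charts, up to reflection of neuron 3.

Such arcs exist whenever $\theta_3$ is sufficiently negative. The set $\mathcal E$ is then a graph over $(x_1,x_2)$, on which $\det(\mathbf 1-J)$ is uniformly close to

$$1-6/\kappa_1-6/\kappa_2+37/(\kappa_1\kappa_2).$$

This function changes sign.

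The passage to input space is essential. The matrices $W_3$, $W_3^T$ and all diagonal conjugates of $W_3$ have the same polynomial $\chi$. Their entire saddle-node, Hopf, Bogdanov-Takens and zero-Hopf manifolds therefore coincide in the space of activation function derivatives.

### 6.2 4-Neuron CTRNNs

Let $W$ have diagonal entries 6 and all other entries 1. It satisfies the hypotheses of Theorem 1. If $\theta_3=\theta_4$, however, the subspace $x_3=x_4$ is invariant and carries the three-neuron circuit with weights

$$\begin{pmatrix}6&1&2\\1&6&2\\1&1&7\end{pmatrix}.$$

For sufficiently negative $\theta_3$, the smaller circuit's chart contains arcs, as in Section 6.1, and is thin by Sard's theorem. It is contained in the chart of the four-neuron circuit. The exceptional set of biases in Theorem 1 therefore cannot be removed.

Nor can thinness be dropped from the definition. A three-neuron circuit whose hidden neuron is disconnected from the others and sits at its own saddle-node point has the whole input plane as its chart.

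## 7 Conclusion

For generic logistic CTRNNs of the sizes covered by Theorem 2, an arbitrarily short arc of a local bifurcation curve has a unique smallest realization among circuits with thin charts, up to equivalence. Two stimulated neurons suffice in codimension one and three in codimension two, however large the circuit is. For saddle-node curves, the condition on the weights can be checked by elementary linear algebra.

Several questions remain. First, our results concern exact data. They give neither a reconstruction algorithm nor an estimate of sensitivity to noise. Second, we have assumed that the input enters with known gain and that the time constants are unity. Saddle-node curves do not depend on time constants, but Hopf curves may determine their ratios. Third, the proof uses the fact that $\sigma$ is rational in $e^x$, so other kinds of activation function need a different argument. Finally, homoclinic and saddle-cycle curves are not defined by local conditions, and we do not know whether they also identify the circuit.

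## References

1. F. Albertini and E.D. Sontag. For neural networks, function determines form. *Neural Networks* 6 (1993), 975–990.
2. J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93 (1971), 252–268.
3. R.D. Beer. Parameter space structure of continuous-time recurrent neural networks. *Neural Computation* 18 (2006), 3009–3051.
4. R.D. Beer. The global structure of codimension-2 local bifurcations in continuous-time recurrent neural networks. arXiv:2111.04547 (2021).
5. R.M. Borisyuk and A.B. Kirillov. Bifurcation analysis of a neural network model. *Biological Cybernetics* 66 (1992), 319–325.
6. L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85 (1994), 19–56.
7. C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10 (1994), 507–555.
8. P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867 (2026).
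9. R. Haschke and J.J. Steil. Input space bifurcation manifolds of recurrent neural networks. *Neurocomputing* 64 (2005), 25–38.
10. J. Kirby. The theory of the exponential differential equations of semiabelian varieties. *Selecta Mathematica* 15 (2009), 445–486.
11. Y.A. Kuznetsov. *Elements of Applied Bifurcation Theory*, 3rd edition. Springer, 2004.
12. J. Lu, H.W. Engl and P. Schuster. Inverse bifurcation analysis: application to simple gene systems. *Algorithms for Molecular Biology* 1 (2006), 11.
13. M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics* 65 (1976), 485–492.
14. E.D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12 (2002), 553–583.
15. H.J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5 (1992), 589–593.
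16. G. Szep, A. Csikász-Nagy and N. Dalchau. Parameter inference with bifurcation diagrams. *NeurIPS* (2021), arXiv:2106.04243.
17. V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics* 376 (2021), 107485.
18. A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9 (1996), 1051–1094.
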